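# A Change-of-Measure Proof of H-Consistency Bounds for Generalized Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Metrics such as the $F_\beta$-measure and the Jaccard coefficient can be optimized by solving a sequence of cost-sensitive problems. The main theorem of Mao, Mohri and Zhong (2025) justifies this approach: an $\mathcal H$-consistency bound for a margin-based loss yields one for its cost-sensitive extension. We prove that theorem by applying its hypothesis once, to a reweighted distribution. The proof needs no pointwise calibration lemma, no inversion of the bound and no Jensen step. It gives the same constant and covers every concave bound, not only powers. We also give a short derivation of the resulting guarantee for the METRO algorithm when its tests use held-out data. An example shows that this guarantee needs an additional term when the tests reuse the training sample.

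## 1. Introduction

When one class is rare or errors have unequal costs, a classifier is often judged by a ratio of two linear functions of its confusion matrix (Koyejo et al., 2014). Such a ratio is not an expected loss, so the usual theory of surrogate losses does not apply to it directly.

Mao, Mohri and Zhong (2025), henceforth MMZ, reduce the problem to cost-sensitive learning with four arbitrary costs. Their central result, Theorem 4.1, transfers $\mathcal H$-consistency bounds from the zero-one loss to that setting. Their finite-sample guarantee for the bisection algorithm METRO, Theorem 5.5, is built on it.

The only proof of the transfer theorem that we know is the original one. It first specializes the assumed bound to point masses, obtaining an inequality between conditional regrets. It then inverts the bounding function, uses its power form to extract an input-dependent weight, and returns to expected losses through Jensen's inequality.

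**Contributions.** We show that this passage to pointwise inequalities and back is unnecessary. The cost-sensitive target and surrogate regrets are the *same constant multiple* of the ordinary regrets under another distribution. The assumed bound for that distribution is therefore the desired conclusion (Theorem 4.1). The proof uses no outside result.

We also shorten the path to the METRO guarantee, using one elementary inequality and a union bound (Theorems 5.1 and 5.2). MMZ assert that guarantee for tests run on either held-out data or the training sample. We prove the first version. We prove the second with an extra complexity term, and show that it is false without one (Theorem 5.3). We do not treat their grid-search variant.

**Related work.** Absorbing costs into the distribution is a classical idea (Elkan, 2001; Zadrozny et al., 2003). The closest use we know is that of Kitagawa et al. (2021), who note that weighted surrogate risks are proportional to unweighted ones under a single new distribution. The weights we use also appear in the proof of MMZ, one input at a time. What we add is the observation that minimizability gaps rescale along with the risks, which makes the global reduction sufficient. Appendix A gives further credits.

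**Structure of the paper.** Section 2 fixes notation, and Section 3 linearizes the metric. Section 4 proves the main theorem and depends only on Section 2. Section 5 treats the algorithm.

## 2. Preliminaries

**Binary classification.** Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{+1,-1\}$, with marginal $\mathcal D_{\mathcal X}$. Let $\mathcal H$ be a non-empty set of measurable functions $h\colon\mathcal X\to\mathbb R$. The prediction $\mathsf h(x)$ is $+1$ if $h(x)\ge0$ and $-1$ otherwise. For a loss $\ell$, write

$$
\mathcal E_\ell(h)=\mathbb E[\ell(h,x,y)],\qquad
\mathcal E^*_\ell(\mathcal H)=\inf_{g\in\mathcal H}\mathcal E_\ell(g),\qquad
\mathcal C^{\mathcal D}_\ell(h,x)=\mathbb E[\ell(h,x,y)\mid x].
$$

The average loss on a sample $S$ is $\widehat{\mathcal E}_{\ell,S}(h)$. The zero-one loss is $\ell_{0\text{-}1}(h,x,y)=1_{\mathsf h(x)\ne y}$. A non-increasing function $\Phi\colon\mathbb R\to\mathbb R_+$ defines the margin-based loss $\ell_\Phi(h,x,y)=\Phi(yh(x))$.

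**Consistency guarantees.** The *minimizability gap* is

$$
\mathcal M_\ell(\mathcal H)=\mathcal E^*_\ell(\mathcal H)-\mathbb E\Big[\inf_{g\in\mathcal H}\mathcal C^{\mathcal D}_\ell(g,x)\Big]\ \ge 0 .
$$

As this definition requires, the inner infimum is taken to be measurable. We call the sum of the estimation error and the gap the *regret*:

$$
\mathcal R^{\mathcal D}_\ell(h)
=\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)
=\int\Big[\mathcal C^{\mathcal D}_\ell(h,x)-\inf_{g\in\mathcal H}\mathcal C^{\mathcal D}_\ell(g,x)\Big]\,\mathcal D_{\mathcal X}(dx).
\tag{1}
$$

**Definition 2.1 ($\mathcal H$-consistency bound; Awasthi et al., 2022).** Let $\Gamma\colon\mathbb R_+\to\mathbb R_+$ be non-decreasing and concave, with $\Gamma(0)=0$. A loss $\ell_1$ admits a *$\Gamma$-$\mathcal H$-consistency bound* with respect to $\ell_2$ if $\mathcal R^{\mathcal D}_{\ell_2}(h)\le\Gamma\big(\mathcal R^{\mathcal D}_{\ell_1}(h)\big)$ for every $h\in\mathcal H$ and every distribution $\mathcal D$.

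## 3. Problem Formulation

### 3.1 Generalized Metrics

For $\boldsymbol\alpha\in\mathbb R^4$, let $\ell_{\boldsymbol\alpha}(h,x,y)=\alpha_1\mathsf h(x)y+\alpha_2y+\alpha_3\mathsf h(x)+\alpha_4$. Two vectors $\boldsymbol\alpha,\boldsymbol\beta$ define the metric to be minimized and its optimal value:

$$
\mathcal L(h)=\frac{\mathcal E_{\ell_{\boldsymbol\alpha}}(h)}{d(h)},\qquad d(h)=\mathcal E_{\ell_{\boldsymbol\beta}}(h),\qquad \lambda^*=\inf_{h\in\mathcal H}\mathcal L(h).
$$

Like MMZ, we assume that $0<\underline\ell_\beta\le d(h)\le\overline\ell_\beta$ on $\mathcal H$.

### 3.2 Equivalent Problem

Following Dinkelbach (1967), set $\ell^\lambda=\ell_{\boldsymbol\alpha}-\lambda\ell_{\boldsymbol\beta}$, so that

$$
\mathcal L(h)=\lambda+\mathcal E_{\ell^\lambda}(h)/d(h).\tag{2}
$$

An approximate minimizer of $\mathcal E_{\ell^\lambda}$ whose loss is near zero is then nearly optimal for $\mathcal L$.

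**Lemma 3.1.** *If $h\in\mathcal H$ satisfies $\mathcal E_{\ell^\lambda}(h)\le\mathcal E^*_{\ell^\lambda}(\mathcal H)+r$, then $\mathcal L(h)-\lambda^*\le\big(r+|\mathcal E_{\ell^\lambda}(h)|\big)/\underline\ell_\beta$.*

*Proof.* Put $u=\mathcal E_{\ell^\lambda}(h)$. By (2), every $g\in\mathcal H$ satisfies

$$
\mathcal L(h)-\mathcal L(g)\le\frac u{d(h)}-\frac{u-r}{d(g)}=u\Big(\frac1{d(h)}-\frac1{d(g)}\Big)+\frac r{d(g)} .
$$

Both reciprocals lie in $(0,1/\underline\ell_\beta]$, so this is at most $(|u|+r)/\underline\ell_\beta$. ∎

## 4. General Cost-Sensitive Learning

### 4.1 General Target Loss

Four costs $\overline{\mathsf L}\colon\mathcal Y\times\mathcal Y\to[0,\mathsf L_{\max}]$, with $\mathsf L_{\max}>0$, define the target loss

$$
\mathsf L(h,x,y)=\overline{\mathsf L}(\mathsf h(x),y).
$$

The loss $\ell^\lambda$ takes this form after the constant $\tau_\lambda=\sum_i|\alpha_i-\lambda\beta_i|$ is added. This shift changes no regret.

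### 4.2 General Surrogate Losses

The surrogate of MMZ is

$$
\mathsf L_\Phi(h,x,y)=\overline{\mathsf L}(+1,y)\,\Phi(-h(x))+\overline{\mathsf L}(-1,y)\,\Phi(h(x)).
$$

The target and the surrogate arise from their cost-free versions by the same operation. For both $(\ell,\widetilde\ell)=(\ell_{0\text{-}1},\mathsf L)$ and $(\ell,\widetilde\ell)=(\ell_\Phi,\mathsf L_\Phi)$,

$$
\widetilde\ell(h,x,y)=\sum_{z\in\mathcal Y}\overline{\mathsf L}(-z,y)\,\ell(h,x,z).\tag{3}
$$

In the first case only the term $z=-\mathsf h(x)$ survives. In the second, (3) is the definition.

### 4.3 Theoretical Guarantees

**Theorem 4.1.** *Suppose that $\ell_\Phi$ admits a $\Gamma$-$\mathcal H$-consistency bound with respect to $\ell_{0\text{-}1}$. Then $\mathsf L_\Phi$ admits a $\overline\Gamma$-$\mathcal H$-consistency bound with respect to $\mathsf L$, where*

$$
\overline\Gamma(t)=2\mathsf L_{\max}\,\Gamma\Big(\frac t{2\mathsf L_{\max}}\Big).
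$$

*In particular, if $\Gamma(t)=\beta t^\alpha$ with $\alpha\in(0,1]$ and $\beta>0$, then $\overline\Gamma(t)=\beta(2\mathsf L_{\max})^{1-\alpha}t^\alpha$.*

*Proof.* Fix $\mathcal D$ and $h\in\mathcal H$, and set

$$
w_z(x)=\mathbb E\big[\overline{\mathsf L}(-z,y)\mid x\big],\qquad w=w_{+1}+w_{-1},\qquad Z=\mathbb E[w(x)]\le2\mathsf L_{\max}.
$$

If $Z=0$, the target regret is zero and we are done. Otherwise, define a distribution on $\mathcal X\times\mathcal Y$ by

$$
\mathcal Q(dx,z)=w_z(x)\,\mathcal D_{\mathcal X}(dx)/Z .
$$

For either pair in (3) and every $g\in\mathcal H$, conditioning on $x$ gives

$$
\mathcal C^{\mathcal D}_{\widetilde\ell}(g,x)=\sum_z w_z(x)\,\ell(g,x,z)=w(x)\,\mathcal C^{\mathcal Q}_\ell(g,x).
$$

The factor $w(x)\ge0$ does not depend on $g$, so it comes out of the infimum in (1). Since $w\,d\mathcal D_{\mathcal X}=Z\,d\mathcal Q_{\mathcal X}$, we get $\mathcal R^{\mathcal D}_{\widetilde\ell}(h)=Z\,\mathcal R^{\mathcal Q}_\ell(h)$. The hypothesis, applied to $\mathcal Q$, now gives

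$$
\mathcal R^{\mathcal D}_{\mathsf L}(h)
=Z\,\mathcal R^{\mathcal Q}_{\ell_{0\text{-}1}}(h)
\le Z\,\Gamma\big(\mathcal R^{\mathcal Q}_{\ell_\Phi}(h)\big)
=Z\,\Gamma\big(\mathcal R^{\mathcal D}_{\mathsf L_\Phi}(h)/Z\big).
$$

Finally, $Z\,\Gamma(t/Z)$ is non-decreasing in $Z$, because $\Gamma$ is concave and $\Gamma(0)=0$. We may thus replace $Z$ by $2\mathsf L_{\max}$. ∎

The power case is Theorem 4.1 of MMZ. They also assume that $\mathcal H$ is *regular*, meaning that it can predict both labels at every input. The proof above does not need this. Their Corollary 4.2 is the case where $\mathcal H$ consists of all measurable functions.

## 5. Algorithm for Generalized Metrics

Let $[\lambda_{\min},\lambda_{\max}]$ be an interval of length $\Delta>0$ containing $\lambda^*$. Choose $\mathsf L_{\max}$ to bound the costs of $\ell^\lambda+\tau_\lambda$ throughout this interval, and let $\mathsf L^\lambda_\Phi$ be the corresponding surrogate.

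Let $\widehat h_\lambda$ minimize $\widehat{\mathcal E}_{\mathsf L_\Phi^\lambda,S}$ over $\mathcal H$, with the choice depending only on $\lambda$ and the training sample $S$. Tests are run on a sample $V$, which may equal $S$.

> **Algorithm 1 (METRO; Algorithm 2 of MMZ).** Input: $\epsilon,\epsilon_m>0$.
>
> 1. Set $[a,b]=[\lambda_{\min},\lambda_{\max}]$.
> 2. Set $\lambda=(a+b)/2$. Compute $\widehat h_\lambda$ and $\widehat u=\widehat{\mathcal E}_{\ell^\lambda,V}(\widehat h_\lambda)$.
> 3. If $\widehat u>\epsilon_m$, set $a=\lambda$. If $\widehat u<-\epsilon_m$, set $b=\lambda$. If $|\widehat u|\le\epsilon_m$, return $\widehat h_\lambda$.
> 4. If $b-a\le\epsilon$, return $\widehat h_\lambda$. Otherwise go to step 2.

The algorithm stops within $T=\max\{1,\lceil\log_2(\Delta/\epsilon)\rceil\}$ rounds. The analysis of MMZ relies on two estimates at each queried $\lambda$:

$$
\mathcal E_{\ell^\lambda}(\widehat h_\lambda)-\mathcal E^*_{\ell^\lambda}(\mathcal H)\le\epsilon_m,\tag{4}
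$$

$$
\big|\widehat{\mathcal E}_{\ell^\lambda,V}(\widehat h_\lambda)-\mathcal E_{\ell^\lambda}(\widehat h_\lambda)\big|\le\epsilon_m.\tag{5}
$$

From the same estimates we obtain their conclusion, with the constant $3$ in place of $4$.

**Theorem 5.1.** *Let $\epsilon=\epsilon_m/(2\overline\ell_\beta)$. If (4) and (5) hold at every queried $\lambda$, then the output of Algorithm 1 satisfies*

$$
\mathcal L(\widehat h_\lambda)\le\lambda^*+3\epsilon_m/\underline\ell_\beta .
$$

Appendix B contains the proof. To secure the two estimates, let $S$ and $V$ be i.i.d. samples of size $m$ from $\mathcal D$. Suppose that $\mathsf L^\lambda_\Phi\le B_\lambda$ on $\mathcal H$. Write $\mathfrak R_m(\ell)$ for the Rademacher complexity of $\{\ell(h,\cdot,\cdot):h\in\mathcal H\}$. For $\delta\in(0,1)$, put

$$
N=\max\{2,2m\Delta\},\qquad\kappa=\sqrt{\frac{\log(4N/\delta)}{2m}} .
$$

**Theorem 5.2.** *Assume the hypothesis of Theorem 4.1. Let $s=0$ if $V$ is independent of $S$, and $s=2\sup_\lambda\mathfrak R_m(\ell^\lambda)$ if $V=S$. Fix*

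$$
\epsilon_m\ge\max\Big\{\sup_\lambda\overline\Gamma\Big(\mathcal M_{\mathsf L^\lambda_\Phi}(\mathcal H)+4\mathfrak R_m(\mathsf L^\lambda_\Phi)+2B_\lambda\kappa\Big),\ \ s+\mathsf L_{\max}\kappa,\ \ \frac{2\overline\ell_\beta}m\Big\}
$$

*and $\epsilon=\epsilon_m/(2\overline\ell_\beta)$, with suprema over $[\lambda_{\min},\lambda_{\max}]$. Then the conclusion of Theorem 5.1 holds with probability at least $1-\delta$.*

Appendix C contains the proof.

**Comparison with prior work.** MMZ specify $\epsilon_m$ up to a constant factor, uniformly in $\lambda$, as

$$
O\Big(\overline\Gamma\Big(\mathfrak R_m(\mathsf L^\lambda_\Phi)+\sqrt{\log(m\Delta/\delta)/m}+\mathcal M_{\mathsf L^\lambda_\Phi}(\mathcal H)\Big)\Big).\tag{6}
$$

With held-out data, the threshold in Theorem 5.2 has this order in the non-trivial range $\kappa\le1$. Indeed, $1/m\le\kappa$, and concavity gives $\overline\Gamma(1)\kappa\le\overline\Gamma(\kappa)$ and $\overline\Gamma(ct)\le c\overline\Gamma(t)$ for $c\ge1$. We therefore recover their Theorem 5.5 in this setting. Their covering argument and its perturbation lemmas are not needed, since bisection only visits a fixed finite grid.

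When $V=S$, the term $s$ cannot simply be dropped. The quantity (6) measures the complexity of the scores, whereas (5) concerns their signs.

**Theorem 5.3.** *Take $\mathcal L=-F_1$, $\Phi(t)=\max\{1-t,0\}^2$ and $[\lambda_{\min},\lambda_{\max}]=[-1,0]$. There are a distribution and regular hypothesis sets $\mathcal H_\rho$, for $0<\rho<1/2$, with the following properties.*

1. *The hypothesis of Theorem 4.1 holds with $\Gamma(t)=\sqrt t$, and one may take $\mathsf L_{\max}=4$, $\underline\ell_\beta=1/4$ and $\overline\ell_\beta=5/4$. For every $\lambda$, the surrogate is bounded by $16$, its minimizability gap is zero, and $\mathfrak R_m(\mathsf L^\lambda_\Phi)\le16(\rho+m^{-1/2})$.*
2. *Let $V=S$ and $\epsilon_m<1/5$. With probability at least $1-2e^{-m\rho^2/50}$, there is a choice of empirical minimizers for which Algorithm 1 returns a hypothesis with $\mathcal L(\widehat h_\lambda)\ge\lambda^*+2/5$.*

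Appendix D contains the proof. For small $\rho$ and large $m$, (6) is below $1/40$ whatever the implied constant. The bound $4\epsilon_m/\underline\ell_\beta$ is then less than $2/5$, and so it fails.

## 6. Conclusion

The $\mathcal H$-consistency bound for general cost-sensitive surrogates is the ordinary bound under a reweighted distribution. Combined with Lemma 3.1 and a union bound, it yields the finite-sample guarantee for METRO. That guarantee holds when the tests use held-out data, or when the tolerance also accounts for the complexity of the predicted labels.

## References

- Awasthi, P., Mao, A., Mohri, M., and Zhong, Y. H-consistency bounds for surrogate loss minimizers. *ICML*, 2022.
- Bartlett, P., Jordan, M., and McAuliffe, J. Convexity, classification, and risk bounds. *JASA*, 2006.
- Bascol, K., Emonet, R., Fromont, E., Habrard, A., Metzler, G., and Sebban, M. From cost-sensitive classification to tight F-measure bounds. *AISTATS*, 2019.
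- Della Vecchia, A. Post-processing guarantees for classification under linear-fractional performance metrics. arXiv:2612.30340, 2026.
- Dinkelbach, W. On nonlinear fractional programming. *Management Science*, 1967.
- Elkan, C. The foundations of cost-sensitive learning. *IJCAI*, 2001.
- Kitagawa, T., Sakaguchi, S., and Tetenov, A. Constrained classification and policy learning. arXiv:2106.12886, 2021.
- Kotłowski, W. and Dembczyński, K. Surrogate regret bounds for generalized classification performance metrics. arXiv:1504.07272, 2015.
- Koyejo, O., Natarajan, N., Ravikumar, P., and Dhillon, I. Consistent binary classification with generalized performance metrics. *NIPS*, 2014.
- Mao, A., Mohri, M., and Zhong, Y. Principled algorithms for optimizing generalized metrics in binary classification. *ICML*, 2025. arXiv:2512.23133.
- Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
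- Mohri, M. and Zhong, Y. Principled algorithms for optimizing generalized metrics in multi-label learning. arXiv:2605.28767, 2026.
- Narasimhan, H., Ramaswamy, H., Tavker, S., Khurana, D., Netrapalli, P., and Agarwal, S. Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695, 2022.
- Parambath, S. P., Usunier, N., and Grandvalet, Y. Optimizing F-measures by cost-sensitive classification. *NIPS*, 2014.
- Scott, C. Surrogate losses and regret bounds for cost-sensitive classification with example-dependent costs. *ICML*, 2011.
- Scott, C. Calibrated asymmetric surrogate losses. *Electronic Journal of Statistics*, 2012.
- Steinwart, I. How to compare different loss functions and their risks. *Constructive Approximation*, 2007.
- Zadrozny, B., Langford, J., and Abe, N. Cost-sensitive learning by cost-proportionate example weighting. *ICDM*, 2003.

## A. Related work

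Excess error bounds over all measurable functions were developed by Bartlett et al. (2006) and Steinwart (2007), among others. Scott (2011, 2012) gave versions for example-dependent and label-dependent costs. Awasthi et al. (2022) introduced bounds for restricted hypothesis sets with minimizability gaps. The multi-label extension of MMZ by Mohri and Zhong (2026) again argues through inequalities between conditional regrets.

Parambath et al. (2014) showed that approximate cost-sensitive minimizers with nearly correct costs nearly optimize the $F$-measure. Bascol et al. (2019) bound the best attainable $F$-measure from a cost-sensitive solution, and Lemma 3.1 is an elementary bound of that kind. Narasimhan et al. (2022) analyze bisection with an approximate cost-sensitive oracle, and the approximate bracketing in Appendix B is in the same spirit. Kotłowski and Dembczyński (2015) and Della Vecchia (2026) give guarantees for methods that threshold a learned score.

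## B. Proof of Theorem 5.1

Write $u_\lambda=\mathcal E_{\ell^\lambda}(\widehat h_\lambda)$ and $G(\lambda)=\mathcal E^*_{\ell^\lambda}(\mathcal H)$. By (4) and Lemma 3.1, it suffices to show that $|u_\lambda|\le2\epsilon_m$ at the output. For a return at step 3, this follows from (5).

For a return at step 4, we use the invariant

$$
G(a)\ge-\epsilon_m,\qquad G(b)\le0 .
$$

It holds initially, since (2) gives $G(\lambda_{\min})\ge0$ and $G(\lambda_{\max})\le\overline\ell_\beta\inf_g(\mathcal L(g)-\lambda^*)=0$. Both updates preserve it:

- If $\widehat u>\epsilon_m$, then $u_\lambda>0$ by (5), so $G(\lambda)>-\epsilon_m$ by (4).
- If $\widehat u<-\epsilon_m$, then $G(\lambda)\le u_\lambda<0$ by (5).

The function $G$ is $\overline\ell_\beta$-Lipschitz, being an infimum of such functions. At the end, $\lambda\in[a,b]$ and $\overline\ell_\beta(b-a)\le\epsilon_m/2$. Hence $-3\epsilon_m/2\le G(\lambda)\le\epsilon_m/2$. Since $G(\lambda)\le u_\lambda\le G(\lambda)+\epsilon_m$, we obtain $|u_\lambda|\le3\epsilon_m/2$. ∎

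## C. Proof of Theorem 5.2

We use the standard Rademacher bound (Mohri et al., 2018, Theorem 3.3, applied to a class and its negative). Let $\mathcal F$ take values in an interval of length $B$, and let $\mathfrak R_m(\mathcal F)=\mathbb E\sup_{f}\frac1m\sum_i\sigma_if(x_i,y_i)$, with independent uniform signs $\sigma_i$. With probability at least $1-\delta/(2N)$, the empirical and true means of every $f\in\mathcal F$ differ by at most $2\mathfrak R_m(\mathcal F)+B\kappa$.

Every query lies in the fixed grid $\{\lambda_{\min}+j2^{-T}\Delta:0<j<2^T\}$. This grid has at most $N$ points, because $\epsilon\ge1/m$. We apply the bound twice at each grid point.

First, apply it to the surrogate class. The empirical minimizer then has surrogate estimation error at most $4\mathfrak R_m(\mathsf L^\lambda_\Phi)+2B_\lambda\kappa$. Theorem 4.1 and $\mathcal M_{\ell^\lambda}(\mathcal H)\ge0$ give (4).

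Second, apply it to the target loss, whose values lie in an interval of length $\mathsf L_{\max}$. If $V=S$, use the whole class. If $V$ is independent of $S$, condition on $S$ and use the single function $\ell^\lambda(\widehat h_\lambda,\cdot,\cdot)$, which has complexity zero. In both cases the deviation is at most $s+\mathsf L_{\max}\kappa$, which gives (5).

A union bound over these at most $2N$ events, followed by Theorem 5.1, finishes the proof. ∎

## D. Proof of Theorem 5.3

Let $x$ be uniform on $[0,1]$, and let $y$ be independent of $x$ with $\mathbb P(y=+1)=1/4$. Let $\mathcal H_\rho$ consist of the measurable $h\colon[0,1]\to[-1,1]$ with $\sup h-\inf h\le\rho$. It contains every constant in $[-1,1]$, so it is regular.

Write $\bar h=(\mathsf h(x)+1)/2$, $\bar y=(y+1)/2$ and $t=-\lambda\in[0,1]$. For $\mathcal L=-F_1$,

$$
\ell_{\boldsymbol\alpha}=-2\bar h\bar y,\qquad \ell_{\boldsymbol\beta}=\bar h+\bar y,\qquad \tau_\lambda=\tfrac32-t+\big|t-\tfrac12\big|\le2 .
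$$

**Part 1.** We have $1/4\le d(h)\le5/4$, and the costs lie in $[0,2\tau_\lambda]\subseteq[0,4]$.

Under any distribution, put $\mu=\mathbb E[y\mid x]$. A score $v\in[-1,1]$ has $\Phi(yv)=(y-v)^2$, so its conditional surrogate regret is $(v-\mu)^2$. Its conditional zero-one regret is at most $|\mu|1_{v\mu\le0}\le|v-\mu|$. The Cauchy–Schwarz inequality gives the square-root consistency bound.

Under our distribution, the conditional surrogate loss is the same function of the score at every $x$. A constant hypothesis minimizes it, so the gap is zero.

On $[-1,1]$ the surrogate is bounded by $16$ and is $16$-Lipschitz in the score. Each hypothesis is within $\rho$ of a constant in $[-1,1]$, so $\mathcal H_\rho$ has Rademacher complexity at most $\rho+m^{-1/2}$. Coordinatewise composition with $K$-Lipschitz maps multiplies this complexity by at most $K$ (Mohri et al., 2018, Lemma 5.7). This gives the stated bound.

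**Part 2.** Let $p$ be the fraction of positive labels in $S$. By Hoeffding's inequality, with the stated probability the inputs are distinct and $|p-1/4|\le\rho/10$. In particular, $1/5\le p\le3/10$.

For $t\in[1/2,1]$ we have $\tau_\lambda=1$. The surrogate losses of a score $v$ on a positive and on a negative example are

$$
q_+(v)=(2t-1)(1+v)^2+(t+1)(1-v)^2,\qquad q_-(v)=(t+1)(1+v)^2+(1-v)^2 .
$$

Their minimizers are $v_+=\frac{2-t}{3t}\in[\frac13,1]$ and $v_-=-\frac t{t+2}\in[-\frac13,-\frac15]$.

Average the scores of any $h\in\mathcal H_\rho$ within each class of $S$. By convexity, the empirical surrogate loss of $h$ is at least

$$
\min\{p\,q_+(v')+(1-p)\,q_-(v):v'-v\le\rho\}.
$$

Since $v_+-v_->\rho$, the minimum is attained with $v'=v+\rho$. Setting the derivative to zero, with $W=3tp+(1-p)(t+2)$, gives

$$
Wv=2p-t-3tp\rho,\qquad W(v+\rho)=2p-t+(1-p)(t+2)\rho .
$$

This $v$ is a weighted average of $v_-$ and $v_+-\rho$, so both $v$ and $v+\rho$ lie in $[-1,1]$. The function equal to $v+\rho$ at the positive sample points and to $v$ elsewhere is therefore an empirical minimizer in $\mathcal H_\rho$. Take it as $\widehat h_\lambda$.

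For every $t\ge1/2$ we have $Wv\le\rho/5-3\rho/10<0$. Thus $\widehat h_\lambda$ predicts $-1$ almost everywhere, and $\mathcal L(\widehat h_\lambda)=0$.

At the first query, $t=1/2$, we also have $W(v+\rho)\ge-\rho/5+7\rho/4>0$. All of $S$ is then classified correctly, so $\widehat u=-p<-\epsilon_m$ and the algorithm sets $b=-1/2$. Every query therefore has $t\ge1/2$, and the output has $\mathcal L=0$. The constant hypothesis $+1$ has $\mathcal L=-2/5$, so $\lambda^*\le-2/5$. ∎
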